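\documentclass[11pt]{article}
\usepackage[colorlinks]{hyperref}
\usepackage[toc,page]{appendix}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\oh}{\hat{o}}

\title{Confidence Sets for the Source of a Diffusion\\ with General Transmission Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infection starts at an unknown vertex of a regular tree of degree at least three and crosses the edges after i.i.d.\ delays. For exponential delays, the smallest $1-\epsilon$ confidence set for the source is known to have size $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$. We remove the exponential assumption. For every atomless delay law, with no moment condition, a set of size $\epsilon^{-o(1)}$ contains the source at all times simultaneously with probability $1-\epsilon$. For a class of laws that includes the gamma, Weibull and lognormal families, we find the logarithm of the optimal size up to a factor $1+o(1)$, with an explicit constant. For Weibull delays of shape $\beta$, it has order $(\log(1/\epsilon))^{1/(1+\beta)}$. The optimum is attained by a new centrality score, whereas ranking by rumor centrality can require more than polynomially many vertices in $1/\epsilon$.
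\end{abstract}

\section{Introduction}

The time that a disease or a message takes to pass between two individuals is seldom memoryless. Infections have latent periods, and messages may wait a very long time before being forwarded. Nevertheless, most quantitative guarantees for locating the origin of a spreading process assume exponential transmission times, since these make the likelihood explicit and turn subtree sizes into P\'olya urns.

Shah and Zaman~\cite{SZ11} introduced rumor centrality and showed that it gives the maximum likelihood estimate of the source on a regular tree with exponential delays. Building on the work of Bubeck et al.~\cite{BDL} on random growing trees, Khim and Loh~\cite{KL} proved that this model admits $1-\epsilon$ confidence sets whose size $K$ does not depend on the number of infected vertices. With $L=\log(1/\epsilon)$, their best bound is $\log K=O(L/\log L)$. Crane and Xu~\cite{CX} showed that ranking by rumor centrality is optimal in this model. The strongest size bound that we know of is due to Addario-Berry et al.~\cite{AB}, who proved that the optimal size satisfies $\log K=\Theta(\sqrt L)$, with an upper bound that is uniform in the degree. Related work studies whether the most central vertices eventually stop changing~\cite{JL,BB,CDL}.

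Much less is known for other delays. Shah and Zaman~\cite{SZ16} proved that the rumor center equals the source with probability bounded away from zero for general spreading times. Their error bounds require exponential delays, and they note that removing this restriction appears difficult.

We extend the theorem of Khim and Loh to every atomless delay law, and we determine how the optimal size depends on the law. The value $\sqrt L$ turns out to be one point in a range of growth rates for $\log K$. Uniform delays give $\log L$, Weibull delays give every power of $L$ between $0$ and $1$, and power laws give $L/\log L$. For gamma, Weibull and lognormal delays, among others, we prove upper and lower bounds with the same leading constant. Our upper bounds also control the probability that the confidence set \emph{ever} misses the source, while our lower bounds apply even to estimators that only have to succeed along a subsequence of times.

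Section~\ref{SecBackground} describes the model and two estimators, and Section~\ref{SecMain} states the results. Section~\ref{SecExample} shows how the classical rankings fail under heavy tails. The theorems are proved in Section~\ref{SecProofs}, with supporting lemmas proved in the appendices, and Section~\ref{SecDiscussion} lists what remains open.

\section{Background and Estimators}
\label{SecBackground}

Let $\GG$ be the infinite $d$-regular tree, where $d\ge3$, and put $b=d-1$. We root $\GG$ at the source $o$. We write $|v|$ for the depth of $v$, $\bar v$ for its parent, and $u\preceq v$ if $u$ lies on the path from $o$ to $v$, endpoints included. The edges $\bar vv$ carry independent delays $\tau_v$, distributed as a random variable $\tau$ with an atomless law on $(0,\infty)$. Vertex $v$ is infected at time $S_v=\sum_{o\ne u\preceq v}\tau_u$. Almost surely these times are distinct. Only finitely many lie in a bounded interval, because $\E\sum_ve^{-\lambda S_v}<\infty$ for large $\lambda$.

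Let $t_n$ be the $n$th infection time, let $T_n$ be the tree of the first $n$ infected vertices, and let $\partial T_n$ be the set of its $(d-2)n+2$ uninfected neighbors. Exponential delays give the model of~\cite{KL}. Define the minimal delay $a$ and the growth rate $\alpha>0$ by
\[
a=\operatorname{ess\,inf}\tau,\qquad b\,\E e^{-\alpha\tau}=1.
\]
Throughout, $d$ and the law of $\tau$ are fixed, and positive constants $c,C$ may depend on them.

An \emph{estimator of size $K$} is a possibly randomized rule $H$ that selects at most $K$ vertices of a finite unlabeled tree. Formally, its law commutes with tree isomorphisms. Let $K_*(\epsilon)$ and $K^*(\epsilon)$ be the least sizes of estimators satisfying, respectively,
\[
\liminf_{n\to\infty}\prob\{o\notin H(T_n)\}\le\epsilon
\qquad\text{and}\qquad
\prob\{\exists n\ge1:\ o\notin H(T_n)\}\le\epsilon.
\]
The optimal sizes under the criteria of~\cite{KL} (limit superior in $n$) and~\cite{AB} (supremum in $n$) lie between $K_*$ and $K^*$.

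For a tree $T$ with $n$ vertices, $(T,u)_{v\downarrow}$ denotes the subtree below $v$ when $T$ is rooted at $u$. The two scores used in~\cite{BDL,KL} are
\[
\varphi_T(u)=\prod_{v\ne u}|(T,u)_{v\downarrow}|,\qquad
\psi_T(u)=\max_{v\ne u}|(T,u)_{v\downarrow}|.
\]
Small values of $\varphi_T$ correspond to high rumor centrality. The sets $H_{\varphi,K}$ and $H_{\psi,K}$ consist of the $K$ vertices of lowest score, or of all vertices if $n\le K$. Ties are broken at random, and our upper bounds hold however they are broken. A minimizer $\oh$ of $\psi_T$ is a centroid. It satisfies $\psi_T(\oh)\le n/2$, and consequently
\begin{equation}
\label{EqCentroid}
n-\psi_T(v)=|(T,\oh)_{v\downarrow}|\qquad\text{for }v\ne\oh.
\end{equation}
We write $\oh_n$ for the chosen centroid of $T_n$.

Our first estimator makes no reference to the delay law. The \emph{neighborhood estimator} is
\[
H_\ell(T)=\{v\in T:\ v\text{ is within distance }\ell\text{ of }H_{\psi,2^\ell}(T)\}.
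\]
On subtrees of $\GG$, its size is at most $2(2d)^\ell$.

The second estimator uses the tail of $\tau$. A \emph{gauge of index $\beta\in[0,\infty)$} is a continuous, nondecreasing, unbounded function $h:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and satisfies $h(xt)/h(t)\to x^\beta$ as $t\to\infty$, for each $x>0$. The main example is the cumulative hazard $-\log\prob\{\tau>t\}$, when it is regularly varying. Given a gauge and an offset $s\ge0$, put
\begin{equation}
\label{EqScore}
x_T(v)=\frac1\alpha\log\frac{n}{n-\psi_T(v)},\qquad
\chi_T(v)=\sum_{i=1}^{\ell}h\big(x_T(v_i)+ai-s\big),
\end{equation}
where $\oh=v_0,v_1,\dots,v_\ell=v$ is the path from the centroid to $v$. The \emph{cumulative hazard estimator} $H_{\chi,K}$ returns the $K$ vertices of lowest score $\chi_T$. All scores can be computed with $O(n)$ operations and evaluations of $h$.

\section{Main Results}
\label{SecMain}

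We use the following two conditions on the delay law, for a gauge $h$ of index $\beta$ and as $t\to\infty$:
\begin{align}
&\prob\{\tau>t\}\le e^{-(1-o(1))h(t)};\tag{T}\label{T}\\
&\tau\text{ has a density }f\text{ with }f(t)\ge e^{-(1+o(1))h(t)}.\tag{D}\label{D}
\end{align}
Let $L=\log(1/\epsilon)$, and define the scale $r=r(\epsilon)$ by
\begin{equation}
\label{EqR}
(d-2)\,\rho\,r\,h(r)=L,\qquad
\rho=\begin{cases}1,&\beta\le1,\\ \big(1-b^{-1/(\beta-1)}\big)^{\beta-1},&\beta>1.\end{cases}
\end{equation}
Since $h(t)\to\infty$ and $h(t)=t^{\beta+o(1)}$ (see~\cite{BGT}), we have $r=o(L)$ and $\log L=O(\log r)$.

\subsection{Neighborhood Analysis}

The first theorem shows that confidence sets of bounded size exist for every delay law. It is proved in Section~\ref{SecThm1}.

\begin{theorem}
\label{Thm1}
Let $\ell(\epsilon)$ be the least $\ell$ such that $\prob\{\exists n:o\notin H_\ell(T_n)\}\le\epsilon$. As $\epsilon\to0$:
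\begin{enumerate}
\item[(i)] for every atomless delay law, $\ell(\epsilon)=o(L)$;
\item[(ii)] under~\eqref{T}, $\ell(\epsilon)=O(r)$;
\item[(iii)] if $\tau$ is bounded, $\ell(\epsilon)=O(\log L)$.
\end{enumerate}
In each case, the same bound holds for $\log K^*(\epsilon)$.
\end{theorem}

If $\E\tau^p<\infty$ for some $p>0$, then~\eqref{T} holds with $h(t)=p\log(1+t_+)$. Hence the bound $\log K=O(L/\log L)$ of~\cite{KL} holds for every law with a finite moment of some positive order.

\subsection{Cumulative Hazard Analysis}

To identify the leading constant, let $\kappa(\lambda)=\log\big(b\,\E e^{-\lambda(\tau+a)}\big)$. Put $\Gamma=\log b$ if $\beta=0$, and otherwise put
\begin{equation}
\label{EqGamma}
J=\int_0^\infty\big(\kappa(\lambda)_+\big)^{1/\beta}\,d\lambda,\qquad
\Gamma=\min_{\theta>0}\big(\theta+J\theta^{-1/\beta}\big)=(1+\beta)\Big(\frac J\beta\Big)^{\frac{\beta}{1+\beta}}.
\end{equation}

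\begin{theorem}
\label{Thm2}
Assume~\eqref{T} and fix $\delta>0$. Take $s=\sqrt r$ and $K=\lceil e^{(\Gamma+\delta)r}\rceil$. For all sufficiently small $\epsilon$,
\[
\prob\{\exists n\ge1:\ o\notin H_{\chi,K}(T_n)\}\le\epsilon.
\]
\end{theorem}

The converse holds for all estimators, including those that know the delay law.

\begin{theorem}
\label{Thm3}
(i) Under~\eqref{D}, $\log K_*(\epsilon)\ge(\Gamma-o(1))\,r$ as $\epsilon\to0$.

(ii) If $\tau$ has a density that is bounded away from $0$ and $\infty$ on some interval, then $K_*(\epsilon)\ge L^c$ for small $\epsilon$.
\end{theorem}

These theorems are proved in Sections~\ref{SecThm2} and~\ref{SecThm3}. Together they immediately give our main result.

\begin{cor}
\label{CorSharp}
If~\eqref{T} and~\eqref{D} hold with the same gauge, then as $\epsilon\to0$,
\[
\log K_*(\epsilon)\sim\log K^*(\epsilon)\sim\Gamma\,r(\epsilon).
\]
\end{cor}

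Thus coverage at all times costs nothing to this order. By Theorem~\ref{Thm1}, the neighborhood estimator also attains the optimal order of $\log K$ for all of these laws.

The formula has an informal explanation. To pass for the source, a vertex far from the centroid must account for the small size of the $d-2$ side branches at each step of its path. Holding a branch back for a time $t$ has probability about $e^{-\rho h(t)}$. When $\beta\le1$, one slow edge is the cheapest way to do so. When $\beta>1$, the delay is shared among several generations. The constant $\Gamma$ counts the paths whose total cost is at most $L$.

The next corollary, proved in Appendix~\ref{AppCor}, evaluates the bounds for common families.

\begin{cor}
\label{CorExamples}
Let $K$ denote either $K_*(\epsilon)$ or $K^*(\epsilon)$. As $\epsilon\to0$:
\begin{enumerate}
\item[(a)] For gamma delays of shape $\nu>0$, where $\nu=1$ is the exponential case,
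\[
\log K\sim2\sqrt{\frac{\nu(b^{1/\nu}-1)-\log b}{d-2}\,L}.
\]
\item[(b)] For Weibull delays, $\prob\{\tau>t\}=e^{-t^\beta}$ with $\beta>0$,
\[
\log K\sim\Gamma\Big(\frac{L}{(d-2)\rho}\Big)^{1/(1+\beta)}.
\]
\item[(c)] For lognormal delays with $\operatorname{Var}(\log\tau)=\sigma^2$,
\[
\log K\sim\frac{2\sigma^2\log b}{d-2}\cdot\frac{L}{(\log L)^2}.
\]
\item[(d)] For power-law delays, $\prob\{\tau>t\}=(1+t)^{-p}$ with $p>0$,
\[
\frac{\log b-o(1)}{(d-2)(p+1)}\cdot\frac L{\log L}\le\log K\le\frac{\log b+o(1)}{(d-2)p}\cdot\frac L{\log L}.
\]
\item[(e)] For delays uniform on an interval, $L^c\le K\le L^C$.
\end{enumerate}
\end{cor}

\section{An Example with Heavy Tails}
\label{SecExample}

Rumor centrality is optimal for exponential delays~\cite{CX} and finds the source with positive probability for general delays~\cite{SZ16}. One might therefore expect it to give nearly optimal confidence sets in general. It does not, because $b$ slow edges at the source are enough to push the source far down the ranking. The following proposition is proved in Appendix~\ref{AppProp}.

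\begin{prop}
\label{PropBad}
Let $\prob\{\tau>t\}=e^{-t^\beta}$ with $0<\beta<1$. For all $K\ge2$, and for both $H=H_{\varphi,K}$ and $H=H_{\psi,K}$,
\[
\liminf_{n\to\infty}\prob\{o\notin H(T_n)\}\ge c\exp\big(-C(\log K)^{2\beta}\big).
\]
\end{prop}

These rankings thus need $\log K\ge cL^{1/(2\beta)}$, while the optimal order is $L^{1/(1+\beta)}$. When $\beta<1/2$, they need more vertices than any power of $1/\epsilon$, although $\epsilon^{-o(1)}$ vertices suffice.

\section{Proofs of Theorems}
\label{SecProofs}

In place of urn limits, we use two random variables that bound the growth of a branch at all times. For $v\ne o$, let $Z_v(t)=\#\{w\succeq v:S_w\le t\}$, and define
\[
D_v=\sup_{t\ge S_{\bar v}}\Big\{t-S_{\bar v}-\frac1\alpha\log\big(1+Z_v(t)\big)\Big\},\qquad
U_v=\sup_{t\ge S_v}e^{-\alpha(t-S_v)}Z_v(t).
\]
We call $D_v\ge0$ the \emph{lag} of the branch. It depends only on $(\tau_w)_{w\succeq v}$, and $U_v$ depends only on $(\tau_w)_{w\succ v}$. Their laws do not depend on $v$, and we write $G(t)=\prob\{D_v>t\}$. For all $t$,
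\begin{equation}
\label{EqGrowth}
1+Z_v(t)\ge e^{\alpha(t-S_{\bar v}-D_v)},\qquad Z_v(t)\le U_ve^{\alpha(t-S_v)}.
\end{equation}

Let $w\ne o$ have ancestors $o=u_0,\dots,u_{|w|}=w$. For $j<|w|$, let $D_{w,j}$ be the least lag among the children of $u_j$ other than $u_{j+1}$. For fixed $w$, these variables are independent, and $\prob\{D_{w,j}>t\}\le G(t)^{d-2}$.

Suppose that $w\preceq\oh_n$. Then $Z_w(t_n)\ge n/2$. By~\eqref{EqCentroid}, the quantity $n-\psi_{T_n}(u_j)$ counts at least $u_j$ and the infected vertices in its side branches. Hence~\eqref{EqGrowth} gives
\[
n\le2U_we^{\alpha(t_n-S_w)},\qquad n-\psi_{T_n}(u_j)\ge e^{\alpha(t_n-S_{u_j}-D_{w,j})}.
\]
The time $t_n$ cancels on dividing, and we obtain
\begin{equation}
\label{EqKey}
x_{T_n}(u_j)+S_w-S_{u_j}\le D_{w,j}+\frac1\alpha\log(2U_w),\qquad 0\le j<|w|.
\end{equation}

\subsection{Proof of Theorem~\ref{Thm1}}
\label{SecThm1}

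We need three lemmas, which are proved in Appendix~\ref{App1}. The first two control a single branch.

\begin{lem}
\label{LemU}
For every delay law, $\prob\{U_v>y\}\le Ce^{-cy}$ for $y\ge0$, and $G(t)\to0$ as $t\to\infty$.
\end{lem}

\begin{lem}
\label{LemD}
Under~\eqref{T}, $G(t)\le e^{-(\rho-o(1))h(t)}$. If $\tau$ is bounded, then $G(t)\le\exp(-e^{ct})$ for large $t$.
\end{lem}

The third lemma cuts the tree at its first $k$ vertices, a device also used in~\cite{BDL,KL}.

\begin{lem}
\label{LemGood}
Let $k$ be large, and put $\Delta=\log k+\alpha^{-1}\log(2k^2)$. There is an event $E_k$ of probability at least $1-e^{-k}$ on which:
\begin{enumerate}
\item[(a)] $U_w\le k^2$ whenever $1\le|w|\le3k$;
\item[(b)] $S_w-S_u\ge\sqrt k$ whenever $u\in\partial T_k$, $w\succeq u$ and $|w|\ge|u|+k$;
\item[(c)] $Z_w(t_n)\le\frac n2e^{-\alpha(S_w-S_u-\Delta)}$ for all $n$, whenever $u\in\partial T_k$, $w\succeq u$ and $|w|\le3k$.
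\end{enumerate}
\end{lem}

Let $\ell$ be large, take $k=\lfloor2^{\ell/5}\rfloor$, and work on $E_k$. Fix any $n$, and call $v\in T_n$ \emph{heavy} if $n-\psi_{T_n}(v)\ge nk^{-3}$.

A vertex $v\in T_n$ with $|v|>2k$ has an ancestor $u\in\partial T_k$, and an ancestor $w$ exactly $k$ generations below $u$. By (b) and (c),
\[
n-\psi_{T_n}(v)\le Z_v(t_n)\le Z_w(t_n)\le ne^{-\alpha(\sqrt k-\Delta)}<nk^{-3}.
\]
So every heavy vertex has depth at most $2k$. By~\eqref{EqCentroid}, the heavy vertices form a subtree containing $\oh_n$. This subtree has at most $k^3$ leaves other than $\oh_n$, since the sets $(T_n,\oh_n)_{v\downarrow}$ attached to these leaves are disjoint. There are therefore at most $1+4k^4\le2^\ell$ heavy vertices, and all of them belong to $H_{\psi,2^\ell}(T_n)$.

If $o\notin H_\ell(T_n)$, then no heavy vertex has depth at most $\ell$. In particular, $\oh_n$ has an ancestor $w$ of depth $\ell$, whose ancestors $u_j$ satisfy $x_{T_n}(u_j)>3\alpha^{-1}\log k$. By~\eqref{EqKey} and (a),
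\[
D_{w,j}>\alpha^{-1}\log(k/2)\ge c\ell\qquad\text{for all }j<\ell.
\]
This condition does not involve $n$. A union bound over $w$ yields
\[
\prob\{\exists n:o\notin H_\ell(T_n)\}\le\big(d\,G(c\ell)\big)^\ell+\exp\big(-\lfloor2^{\ell/5}\rfloor\big).
\]
By Lemma~\ref{LemU}, the right side decays faster than any exponential in $\ell$, which proves (i). Under~\eqref{T}, Lemma~\ref{LemD} bounds it by $2e^{-c'\ell h(\ell)}$, and taking $\ell=\lceil Cr\rceil$ proves (ii). For bounded delays, it is at most $2\exp(-e^{c'\ell})$, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{Thm2}}
\label{SecThm2}

Fix $\eta\in(0,1/3)$, and put
\[
\Lambda=(1+3\eta)\,r\,h(r),\qquad k=\lceil L^3\rceil.
\]
Then $\prob(E_k^c)=o(\epsilon)$. For small $\epsilon$ we have $\Delta\le s/2$, because $\log k=O(\log r)$. We show that, outside an event of probability $o(\epsilon)$ and for every $n$, the source has score at most $\Lambda$ and at most $K$ vertices have score at most $\Lambda$. This implies the theorem.

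\paragraph{The score of the source.}
The following lemma is proved in Appendix~\ref{AppDepth}.

\begin{lem}
\label{LemDepth}
For every delay law, $\ell^{-1}\log\prob\{\exists n:|\oh_n|\ge\ell\}\to-\infty$ as $\ell\to\infty$.
\end{lem}

Let $\theta_0=(1-\eta)(d-2)\rho$. By Lemma~\ref{LemD}, there is $M<\infty$ such that $\E e^{\theta_0h(D_{w,j})}\le M$ for all $w$ and $j$. Choose $\zeta\in(0,1)$ with $\zeta\log(dM)\le\eta/2$. By Lemma~\ref{LemDepth}, with probability $1-o(\epsilon)$ we have $|\oh_n|\le\zeta L$ for all $n$. Suppose that this event and $E_k$ occur.

If $\oh_n=o$, the source has score zero. Otherwise, apply~\eqref{EqKey} with $w=\oh_n$. Since $S_w-S_{u_j}\ge a(|w|-j)$ and $\alpha^{-1}\log(2U_w)\le s$,
\[
\chi_{T_n}(o)=\sum_{j<|w|}h\big(x_{T_n}(u_j)+a(|w|-j)-s\big)\le\sum_{j<|w|}h(D_{w,j}).
\]
By~\eqref{EqR}, $\theta_0\Lambda=(1-\eta)(1+3\eta)L\ge(1+\eta)L$. Markov's inequality and independence now give
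\[
\prob\Big\{\exists w:\ 1\le|w|\le\zeta L,\ \sum_{j<|w|}h(D_{w,j})>\Lambda\Big\}\le2(dM)^{\zeta L}e^{-(1+\eta)L}=o(\epsilon).
\]

\paragraph{A lower bound on the other scores.}
For $o\ne u\preceq v$, let $u=w_0,\dots,w_m=v$ be the path from $u$ to $v$, and write
\[
y_j=S_{w_j}-S_u+aj.
\]
We claim that on $E_k$, if $u\in\partial T_k$, $v\in T_n$ and $m\le2k$, then
\begin{equation}
\label{EqCompare}
\chi_{T_n}(v)\ge\sum_{j=1}^mh(y_j-2s).
\end{equation}
Let $j_0$ be the largest index with $w_{j_0}\preceq\oh_n$, or $0$ if there is none. Lemma~\ref{LemGood}(c) gives $aj_0\le S_{w_{j_0}}-S_u\le\Delta$. For $j\le j_0$, we thus have $y_j\le2\Delta$, and the $j$th summand vanishes. For $j>j_0$, the vertex $w_j$ lies on the path from $\oh_n$ to $v$, at some distance $i\ge j-j_0$ from $\oh_n$. Moreover, $n-\psi_{T_n}(w_j)=Z_{w_j}(t_n)$ by~\eqref{EqCentroid}. Using (c) again,
\[
x_{T_n}(w_j)+ai-s\ge(S_{w_j}-S_u-\Delta)+(aj-\Delta)-s\ge y_j-2s.
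\]
This proves~\eqref{EqCompare}.

If instead $m>2k$, then (b) and (c) show that $w_{2k}\not\preceq\oh_n$. Hence $w_{2k}$ lies on the path from $\oh_n$ to $v$, and~\eqref{EqCompare} and (b) give
\[
\chi_{T_n}(v)\ge\chi_{T_n}(w_{2k})\ge k\,h(\sqrt k-2s)>\Lambda.
\]
Let $N_u$ count the vertices $v\succeq u$ with $m\le2k$ for which the right side of~\eqref{EqCompare} is at most $\Lambda$. We have shown that on $E_k$,
\begin{equation}
\label{EqCount}
\sup_n\#\{v\in T_n:\chi_{T_n}(v)\le\Lambda\}\le k+\sum_{u\in\partial T_k}N_u.
\end{equation}

\paragraph{Counting paths.}
Markov's inequality applied to $N_u$ would lose a factor $1/\epsilon$, which is far larger than $K$. The next lemma, proved in Appendix~\ref{AppCount}, loses only a power of $k$. For $B>0$, let
\[
\kappa_B(\lambda)=\log\big(b\,\E e^{-\lambda\min(\tau+a,B)}\big).
\]
This function is continuous and decreases strictly from $\log b$ to $-\infty$ on $[0,\infty)$.

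\begin{lem}
\label{LemCount}
Let $q:\mathbb R\to[0,\infty)$ be nondecreasing. Suppose that the set
\[
\{(z,\lambda)\in(0,\infty)^2:\ q(z-B)<\kappa_B(\lambda)\}
\]
has finite area $A$. Then for every fixed $u\ne o$ and $k\ge1$,
\[
\prob\Big\{\sum_{v\succeq u:\ m\le2k}\exp\Big(-\sum_{j=1}^mq(y_j)\Big)>3k^4e^A\Big\}\le6k\,e^{-k^2/(3b)}.
\]
\end{lem}

Fix $\theta,B>0$ and take $q(y)=\theta h(y-2s)/h(r)$. Apply the lemma to each of the at most $2d^k$ vertices with $1\le|u|\le k$, which include those of $\partial T_k$. With probability $1-o(\epsilon)$, the right side of~\eqref{EqCount} is then at most
\begin{equation}
\label{EqTotal}
k+3dk^5\exp\big(A+(1+3\eta)\theta r\big).
\end{equation}

For each $x>0$, we have $q(xr-B)\to\theta x^\beta$. Suppose that $\beta>0$. The section of the set in Lemma~\ref{LemCount} at a fixed $\lambda$ then has length $r(\kappa_B(\lambda)_+/\theta)^{1/\beta}+o(r)$. The sections shrink as $\lambda$ increases, have length $O(r)$ at $\lambda=0$, and are empty beyond the zero of $\kappa_B$. By dominated convergence,
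\[
\frac Ar\to\theta^{-1/\beta}\int_0^\infty\big(\kappa_B(\lambda)_+\big)^{1/\beta}d\lambda.
\]
The integral decreases to $J$ as $B\to\infty$. Take $\theta$ to be the minimizer in~\eqref{EqGamma}, with $B$ large and $\eta$ small. Since $\log k=o(r)$, the bound~\eqref{EqTotal} is at most $e^{(\Gamma+\delta)r}$ for small $\epsilon$.

If $\beta=0$, take $\theta=\log b+\delta/2$. For every $x>0$, we eventually have $q(xr-B)>\log b$, so $A=o(r)$. The same conclusion follows for small $\eta$. \qed

\subsection{Proof of Theorem~\ref{Thm3}}
\label{SecThm3}

The lower bounds in~\cite{BDL,AB} make the tree grow mostly at the far end of a long path. We use a related mechanism, in the form of a change of the delays that moves the source but leaves every sufficiently late snapshot unchanged.

Fix integers $\ell,m\ge1$, a number $g\ge0$, and a probability vector $(p_0,\dots,p_{m-1})$. Let $\tau'_1,\dots,\tau'_\ell$ be further independent copies of $\tau$. For a vertex $v$ with path $o=v_0,\dots,v_\ell=v$, put
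\[
S'_i=\tau'_1+\dots+\tau'_i,\qquad Y_i=S_{v_i}+S'_i.
\]
For $0\le i\le\ell$ and $0\le j<m$, let $\VV_{i,j}$ be the set of vertices at distance $j+1$ from the path whose nearest path vertex is $v_i$. Let $\VV$ be the union of these sets. Then $|\VV_{i,j}|=(d-2)b^j$ for $0<i<\ell$, and $|\VV_{i,j}|=b^{j+1}$ for $i\in\{0,\ell\}$. Define modified delays by
\[
\tilde\tau_{v_i}=\tau'_i\quad(1\le i\le\ell),\qquad
\tilde\tau_u=\tau_u+g+p_jY_i\quad(u\in\VV_{i,j}),
\]
and $\tilde\tau_u=\tau_u$ elsewhere. Both $\VV$ and $\tilde\tau$ depend on $v$. The next two lemmas are proved in Appendix~\ref{App3}.

\begin{lem}
\label{LemMove}
Suppose that $\tau$ has density $f$, and let $\pi>0$. For each $v$ of depth $\ell$, let $\BB_v$ be an event, determined by the delays and the $\tau_i'$, on which
\[
\prod_{u\in\VV}f(\tilde\tau_u)\ge\pi\prod_{u\in\VV}f(\tau_u).
\]
Then every estimator $H$ of size $K$ satisfies
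\[
\liminf_{n\to\infty}\prob\{o\notin H(T_n)\}\ge\pi\,d^{-\ell}\,\E\Big(\sum_{|v|=\ell}\mathbf 1_{\BB_v}-K\Big)_+.
\]
\end{lem}

\begin{lem}
\label{LemProfile}
For each $\delta>0$, there are $\eta>0$ and $C_0<\infty$ with the following property. For all large $r$, there are an integer $1\le\ell\le C_0r$ and a Borel set $\mathcal P\subset(0,\infty)^\ell$ such that
\[
b^\ell\,\prob\{(\tau_{v_1},\dots,\tau_{v_\ell})\in\mathcal P\}\ge e^{(\Gamma-\delta)r},
\]
and such that on this event, the numbers $y_i=S_{v_i}+ai$ satisfy
\[
y_\ell\le C_0r,\qquad\sum_{i=1}^\ell(y_i/r)^\beta\le(1-2\eta)r.
\]
\end{lem}

\paragraph{Part (i).}
Fix $\delta\in(0,\Gamma/3)$, and take $\eta,C_0,\ell,\mathcal P$ from Lemma~\ref{LemProfile}. Write $\rho_m=\sum_{j<m}b^jp_j^\beta$. If $\beta\le1$, take $m=1$, so that $\rho_m=\rho$. If $\beta>1$, take $p_j$ proportional to $b^{-j/(\beta-1)}$, so that
\[
\rho_m=\Big(\sum_{j<m}b^{-j/(\beta-1)}\Big)^{1-\beta}\longrightarrow\rho\qquad\text{as }m\to\infty.
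\]
The function $x^\beta$, read as $1$ if $\beta=0$, is uniformly continuous on $[0,2C_0]$. We may therefore fix $m$ and $\zeta\in(0,1)$, independently of $r$, such that on $\mathcal P$,
\begin{equation}
\label{EqSlack}
(1+\zeta)\rho_m\sum_{i=1}^\ell(y_i/r+C_0\zeta)^\beta\le\big(1-\tfrac32\eta\big)\rho\,r.
\end{equation}
By~\eqref{D}, fix $g$ such that $f(t)\ge e^{-(1+\zeta)h(t)}$ for $t\ge g$. Since $|\VV|=O(r)$, we may also fix $M\ge1$ so large that $I=\{t\le M:f(t)\le M\}$ satisfies $\prob\{\tau\in I\}^{|\VV|}\ge e^{-\delta r}$.

Let $\BB_v$ be the event that $(\tau_{v_i})_{i\le\ell}\in\mathcal P$, that $\tau_u\in I$ for all $u\in\VV$, and that $\tau'_i\le a+\zeta$ for all $i$. On $\BB_v$, with $y_0=0$,
\[
g\le\tilde\tau_u\le M+g+p_j(y_i+C_0\zeta r)\qquad\text{for }u\in\VV_{i,j}.
\]
Since $h$ is monotone and regularly varying, $h(M+g+xr)\le(x^\beta+o(1))h(r)$ uniformly for $x\in[0,2C_0]$. The sets $\VV_{0,j}$ and $\VV_{\ell,j}$ contain $O(1)$ vertices in total. Hence, on $\BB_v$,
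\begin{align*}
\sum_{u\in\VV}\log\frac{f(\tau_u)}{f(\tilde\tau_u)}
&\le|\VV|\log M+(1+\zeta)h(r)\Big[(d-2)\rho_m\sum_{i=1}^\ell(y_i/r+C_0\zeta)^\beta+o(r)\Big]\\
&\le(1-\eta)L
\end{align*}
for small $\epsilon$, by~\eqref{EqSlack} and~\eqref{EqR}. So Lemma~\ref{LemMove} applies with $\pi=e^{-(1-\eta)L}$.

Suppose that $K\le e^{(\Gamma-3\delta)r}$. There are at least $b^\ell$ vertices of depth $\ell$. Conditioning on the $\tau'_i$ and applying Jensen's inequality gives
\[
\E\Big(\sum_v\mathbf 1_{\BB_v}-K\Big)_+\ge\prob\{\tau\le a+\zeta\}^\ell\big(e^{(\Gamma-2\delta)r}-K\big)\ge e^{-O(r)}.
\]
The limit inferior of the error probability is thus at least $e^{-(1-\eta)L-O(r)}$. This exceeds $\epsilon$ for small $\epsilon$, since $r=o(L)$. As $\delta$ was arbitrary, (i) follows.

\paragraph{Part (ii).}
Suppose that $M^{-1}\le f\le M$ on $[a_1,a_1+2a_2]$, where $a_1,a_2>0$. Take
\[
\ell=\lfloor c_0\log L\rfloor,\qquad m=\lceil2\ell(a_1+a_2)/a_2\rceil,\qquad g=0,\qquad p_j=1/m.
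\]
If $c_0$ is small enough, the ball of radius $\ell+m$ about $o$ has at most $\sqrt L$ edges. Let every $\BB_v$ be the event that the delays of all these edges, and all the $\tau_i'$, lie in $[a_1,a_1+a_2]$. This event has probability at least $e^{-O(\sqrt L)}$. On it, $p_jY_i\le a_2$, so we may take $\pi=M^{-2\sqrt L}$. If $K<b^\ell$, Lemma~\ref{LemMove} bounds the limit inferior of the error probability below by $e^{-O(\sqrt L)}>\epsilon$. Hence $K_*(\epsilon)\ge b^\ell\ge L^c$. \qed

\section{Conclusion and Future Directions}
\label{SecDiscussion}

On a regular tree, the existence of small confidence sets does not rely on memoryless transmission. Their optimal size, and the ranking that achieves it, do depend on the delay law. Under the hypotheses of Corollary~\ref{CorSharp}, the tail fixes the scale $r$, and the tail index and the Laplace transform of $\tau+a$ fix the constant $\Gamma$.

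In two cases we have found only the order of $\log K$. For power laws, our constants differ by the factor $(p+1)/p$, because the upper bound uses the tail and the lower bound uses the density. For uniform delays, we have not determined the exponent of $L$. It would also be useful to attain $\Gamma$ without knowing the delay law, and to treat trees whose degrees vary.

\begin{thebibliography}{99}

\bibitem{AB}
L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R. Langevin, and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees.
arXiv:2411.18614, 2024.

\bibitem{BB}
S.~Banerjee and S.~Bhamidi.
Root finding algorithms and persistence of Jordan centrality in growing random trees.
{\em Annals of Applied Probability}, 32(3):2180--2210, 2022.

\bibitem{Big}
J.~D. Biggins.
Chernoff's theorem in the branching random walk.
{\em Journal of Applied Probability}, 14(3):630--636, 1977.

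\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
{\em Regular Variation}. Cambridge University Press, 1987.

\bibitem{BDL}
S.~Bubeck, L.~Devroye, and G.~Lugosi.
Finding Adam in random growing trees.
{\em Random Structures and Algorithms}, 50(2):158--172, 2017.

\bibitem{CDL}
R.~Coll Josifov, L.~Devroye, and G.~Lugosi.
A study of centrality measures in random recursive trees.
arXiv:2603.19493, 2026.

\bibitem{CX}
H.~Crane and M.~Xu.
Inference on the history of a randomly growing tree.
{\em Journal of the Royal Statistical Society, Series B}, 83(4):639--668, 2021.

\bibitem{JL}
V.~Jog and P.-L. Loh.
Persistence of centrality in random growing trees.
{\em Random Structures and Algorithms}, 52(1):136--157, 2018.

\bibitem{KL}
J.~Khim and P.-L. Loh.
Confidence sets for the source of a diffusion in regular trees.
arXiv:1510.05461, 2015.

\bibitem{Ner}
O.~Nerman.
On the convergence of supercritical general (C-M-J) branching processes.
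{\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 57:365--395, 1981.

\bibitem{Ros}
U.~R\"osler.
A limit theorem for ``Quicksort''.
{\em RAIRO Informatique Th\'eorique et Applications}, 25(1):85--100, 1991.

\bibitem{SZ11}
D.~Shah and T.~Zaman.
Rumors in a network: Who's the culprit?
{\em IEEE Transactions on Information Theory}, 57(8):5163--5181, 2011.

\bibitem{SZ16}
D.~Shah and T.~Zaman.
Finding rumor sources on random trees.
{\em Operations Research}, 64(3):736--755, 2016.

\end{thebibliography}

\newpage
\begin{appendices}

\section{Supporting Lemmas for Theorem~\ref{Thm1}}
\label{App1}

Since $Z_v\ge Z_w$ for every child $w$ of $v$, the lags satisfy
\begin{equation}
\label{EqRec}
D_v\le\tau_v+\min_{w:\ \bar w=v}D_w.
\end{equation}
The $b+1$ variables on the right are independent.

\subsection{Proof of Lemma~\ref{LemU}}

We use Nerman's martingale~\cite{Ner}, and bound its exponential moments in the manner of R\"osler~\cite{Ros}.

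Shift time so that $S_v=0$, and write $Z=Z_v$. List the vertices of the branch as $w_1=v,w_2,\dots$ in order of infection. Let $\mathcal F_k$ record $w_1,\dots,w_k$ and the delays to their children. Since $w_{k+1}$ is $\mathcal F_k$-measurable, the delay vectors revealed at successive steps are i.i.d. Let $\partial_0=\{v\}$, and obtain $\partial_k$ from $\partial_{k-1}$ by replacing $w_k$ with its children. Put
\[
R_k=\sum_{u\in\partial_k}e^{-\alpha S_u},\qquad R'_k=\sum_{u\in\partial_k}e^{-2\alpha S_u},\qquad R^*=\sup_kR_k.
\]
By the definition of $\alpha$, $(R_k)$ is a martingale of mean one.

Let $\mu=b\,\E e^{-2\alpha\tau}<1$ and $\theta=(1-\mu)/(4b^2)$. With $x=e^{-\alpha S_{w_k}}\le1$, the $k$th increment of $\theta(R_k+R_k')$ equals $Y-\theta(x+x^2)$, where
\[
Y=\theta\sum_{u:\ \bar u=w_k}\big(xe^{-\alpha\tau_u}+x^2e^{-2\alpha\tau_u}\big)\in[0,2b\theta x]\subset[0,1].
\]
Using $e^Y\le1+Y+Y^2$, we find
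\[
\E[e^Y\mid\mathcal F_{k-1}]\le1+\theta x+\theta\mu x^2+4b^2\theta^2x^2=1+\theta(x+x^2).
\]
So $\exp(\theta(R_k+R'_k))$ is a supermartingale. The maximal inequality gives $\prob\{R^*>y\}\le e^{2\theta-\theta y}$.

Choose $0<a_1<a_2$ with $p=\prob\{a_1\le\tau\le a_2\}>0$. Order the children of each vertex in advance, and let $\xi_i$ indicate that the first child of $w_i$ has its delay in $[a_1,a_2]$. The $\xi_i$ are i.i.d.\ Bernoulli$(p)$. If $\xi_i=1$, this child belongs to $\partial_{Z(z)}$ for $z\in[S_{w_i},S_{w_i}+a_1)$, and it then contributes at least $e^{-\alpha a_2}$ to $e^{\alpha z}R_{Z(z)}$. Therefore, for all $t\ge0$,
\[
a_1e^{-\alpha a_2}\sum_{i\le Z(t)}\xi_i\le\int_0^{t+a_1}e^{\alpha z}R_{Z(z)}\,dz\le\frac{R^*}\alpha e^{\alpha(t+a_1)}.
\]
If $U_v>y$, then $Z(t)>ye^{\alpha t}\ge y$ for some $t\ge0$. In that case, either $\sum_{i\le k}\xi_i<pk/2$ for some $k>y$, or $R^*>cy$. Hoeffding's inequality and the bound on $R^*$ show that both events have probability exponentially small in $y$.

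Finally, $R^*$ is integrable, so $\lim_kR_k$ has mean one and is positive with positive probability. Vertices of $\partial_{Z(t)}$ are infected after time $t$, so $R_{Z(t)}\le bZ(t)e^{-\alpha t}$. Hence $D_v<\infty$ whenever $\lim_kR_k>0$, and $p_\infty=\prob\{D_v=\infty\}$ is less than one. By~\eqref{EqRec}, $p_\infty\le p_\infty^b$, so $p_\infty=0$. \qed

\subsection{Proof of Lemma~\ref{LemD}}

If $\tau\le a_2$ almost surely, then~\eqref{EqRec} gives $G(t+a_2)\le G(t)^2$. Iterating from a point where $G\le1/e$ proves the second assertion.

Now assume~\eqref{T}, and let $\gamma=\liminf_{t\to\infty}(-\log G(t))/h(t)$. We first show that $\gamma>0$. Choose $\eta\in(0,1)$ with $2(1-\eta)^\beta>1$. By~\eqref{EqRec},
\[
G(t)\le\prob\{\tau>\eta t\}+G((1-\eta)t)^2.
\]
Choose $t_*$ such that $G((1-\eta)t_*)\le1/8$ and, for all $t\ge t_*$,
\[
2h((1-\eta)t)\ge h(t),\qquad\prob\{\tau>\eta t\}\le\tfrac18e^{-\eta^\beta h(t)/2}.
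\]
Take $0<\gamma_0\le\eta^\beta/2$ with $e^{-\gamma_0h(t_*)}\ge1/2$. The inequality $G(t)\le\frac14e^{-\gamma_0h(t)}$ then holds on $[(1-\eta)t_*,t_*]$. For $t\ge t_*$, it passes from $(1-\eta)t$ to $t$, because $\frac18+\frac1{16}\le\frac14$. By induction it holds for all $t\ge t_*$, so $\gamma\ge\gamma_0$.

We may assume that $\gamma<\infty$. Fix an integer $m\ge2$. If $D_v>t$, then by~\eqref{EqRec} there are nonnegative integers $i,j$ with $i+j=m-1$ such that $\tau_v\ge it/m$ and all $b$ children have lag at least $jt/m$. Take a union bound, let $t\to\infty$, and then let $m\to\infty$. This gives
\[
\gamma\ge\min_{0\le x\le1}\big\{x^\beta+b\gamma(1-x)^\beta\big\},
\]
where $0^\beta$ is read as $0$ even if $\beta=0$.

If $\beta\le1$, the minimum is $\min(1,b\gamma)$, which forces $\gamma\ge1$. If $\beta>1$, it is $(1+(b\gamma)^{-1/(\beta-1)})^{1-\beta}$. Rearranging then gives $\gamma^{1/(\beta-1)}\ge1-b^{-1/(\beta-1)}$. In both cases $\gamma\ge\rho$. \qed

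\subsection{Proof of Lemma~\ref{LemGood}}

By Lemma~\ref{LemU}, property (a) fails with probability at most $Cd^{3k}e^{-ck^2}$.

Every $u\in\partial T_k$ has $|u|\le k$. A Chernoff bound for each descending path of length $k$ that starts at depth at most $k$ shows that (b) fails with probability at most
\[
2d^{2k}e^{\lambda\sqrt k}(\E e^{-\lambda\tau})^k.
\]
This is $o(e^{-k})$ for a sufficiently large fixed $\lambda$.

At most $2^{dk}$ subtrees of $\GG$ with $k$ vertices contain $o$, as one sees by recording, in breadth-first order, which children of each vertex are present. Each such subtree has at least $k$ outside neighbors, and their lags are independent. Hence, except with probability $2^{dk}G(\log k)^k=o(e^{-k})$, some $u'\in\partial T_k$ has $D_{u'}\le\log k$. Let $E_k$ be the intersection of this event with (a) and (b).

The parent of $u'$ is infected by time $t_k$. So on $E_k$, inequality~\eqref{EqGrowth} gives
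\[
n\ge1+Z_{u'}(t_n)\ge e^{\alpha(t_n-t_k-\log k)}\qquad\text{for every }n.
\]
For $u$ and $w$ as in (c), we have $t_k<S_u$, and therefore
\[
Z_w(t_n)\le k^2e^{\alpha(t_n-S_w)}\le nk^2e^{\alpha(S_u+\log k-S_w)}=\tfrac n2e^{-\alpha(S_w-S_u-\Delta)}.
\]
This proves (c). \qed

\section{Supporting Lemmas for Theorem~\ref{Thm2}}

\subsection{Proof of Lemma~\ref{LemDepth}}
\label{AppDepth}

Let $\ell$ be large. Suppose that $|\oh_n|\ge\ell$ for some $n$, and let $w$ be the ancestor of $\oh_n$ at depth $\ell$. If $U_w\le\ell^2$ and $S_w-S_{u_{\lfloor\ell/2\rfloor}}\ge\sqrt\ell$, then~\eqref{EqKey} and $x_{T_n}\ge0$ give $D_{w,j}>\sqrt\ell/2$ for all $j\le\ell/2$. For any $\lambda>0$, the probability in the lemma is thus at most
\[
d^\ell\Big[Ce^{-c\ell^2}+e^{\lambda\sqrt\ell}(\E e^{-\lambda\tau})^{\ell/2}+G(\sqrt\ell/2)^{\ell/2}\Big].
\]
Since $G(t)\to0$, the limit superior of the normalized logarithm is at most $\log d+\frac12\log\E e^{-\lambda\tau}$. Now let $\lambda\to\infty$. \qed

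\subsection{Proof of Lemma~\ref{LemCount}}
\label{AppCount}

Let $\lambda(z)$ be the least $\lambda\ge0$ with $\kappa_B(\lambda)\le q(z-B)$. This function is nonincreasing, and $\int_0^\infty\lambda(z)\,dz=A$. Give a vertex $v$ lying $m$ generations below $u$ the weight
\[
\omega(v)=\exp\Big(-\int_0^{y_m}\lambda(z)\,dz-\sum_{j=1}^mq(y_j)\Big)\le1.
\]
Let $Q_m$ be the total weight of generation $m$, so that $Q_0=1$. The sum in the lemma is at most $e^A\sum_{m\le2k}Q_m$.

For a child $w$ of $v$, the monotonicity of $\lambda$ and $q$ gives
\[
\frac{\omega(w)}{\omega(v)}\le\exp\big(-\lambda(y_m+B)\min(\tau_w+a,B)-q(y_m)\big).
\]
Let $X_v\in[0,b]$ be the total weight of the children of $v$. Given the delays in the first $m$ generations, the variables $X_v$ in generation $m$ are independent. The conditional mean of $X_v$ is at most
\[
\omega(v)\exp\big(\kappa_B(\lambda(y_m+B))-q(y_m)\big)\le\omega(v).
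\]
For $0\le\theta\le1/b$, we have $e^{\theta X_v}\le1+(\theta+b\theta^2)X_v$. It follows that
\[
\E e^{\theta Q_{m+1}}\le\E e^{(\theta+b\theta^2)Q_m}.
\]
The numbers $\theta_m=1/(b(m+1))$ satisfy $\theta_{m+1}+b\theta_{m+1}^2\le\theta_m$. By induction, $\E e^{\theta_mQ_m}\le e^{1/b}\le2$. Hence $\prob\{Q_m>k^3\}\le2e^{-k^2/(3b)}$ for $m\le2k$. A union bound over these $2k+1\le3k$ generations finishes the proof. \qed

\section{Supporting Lemmas for Theorem~\ref{Thm3}}
\label{App3}

\subsection{Proof of Lemma~\ref{LemMove}}

Fix $v$, and let $\tilde T_n$ be the tree of the first $n$ vertices infected from $v$ under the delays $\tilde\tau$. Consider a vertex $w$ at distance at least $m$ from the path, with nearest path vertex $v_i$. Its new infection time is
\[
(S'_\ell-S'_i)+(S_w-S_{v_i})+mg+Y_i=S_w+S'_\ell+mg.
\]
Thus all but finitely many infection times are shifted by the same amount. Almost surely, $\tilde T_n=T_n$ for all large $n$.

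Next, let $F$ be a nonnegative measurable function of the delay configuration. Condition on the $\tau'_i$ and on $(\tau_u)_{u\notin\VV}$. This fixes every $Y_i$, so the modification translates $z=(\tau_u)_{u\in\VV}$ by a fixed vector $z'$. Suppressing the fixed coordinates of $\tilde\tau$ from the notation, we have
\begin{align*}
\pi\int\mathbf 1_{\BB_v}F(z+z')\prod_uf(z_u)\,dz
&\le\int F(z+z')\prod_uf(z_u+z'_u)\,dz\\
&=\int F(z)\prod_uf(z_u)\,dz.
\end{align*}
The coordinates of $\tilde\tau$ outside $\VV$ are i.i.d.\ copies of $\tau$. Averaging therefore gives
\[
\pi\,\E\big[\mathbf 1_{\BB_v}F((\tilde\tau_u)_u)\big]\le\E F((\tau_u)_u).
\]

Take $F$ to be the probability, over the randomness of $H$, that $H$ omits $v$ when shown the first $n$ vertices infected from $v$. By the symmetry of $\GG$, the right side equals $\prob\{o\notin H(T_n)\}$. Since $\prob\{\tilde T_n\ne T_n\}\to0$,
\[
\prob\{o\notin H(T_n)\}\ge\pi\,\prob\big(\BB_v\cap\{v\notin H(T_n)\}\big)-o(1)\qquad\text{as }n\to\infty.
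\]
Sum over the at most $d^\ell$ vertices of depth $\ell$. The lemma follows, because $H(T_n)$ omits at least $(\sum_v\mathbf 1_{\BB_v}-K)_+$ of the vertices for which $\BB_v$ occurs. \qed

\subsection{Proof of Lemma~\ref{LemProfile}}

If $\beta=0$, take $\ell=\lfloor(1-2\eta)r\rfloor$ and $\mathcal P=(0,M]^\ell$, with $\eta$ small and $M$ large.

Suppose that $\beta>0$. We apply the usual exponential tilting for branching random walks (see, e.g., \cite{Big}), with a tilt that changes along the path. Let $\theta_*=(J/\beta)^{\beta/(1+\beta)}$, take $\theta>\theta_*$, and put $z_*=(\theta^{-1}\log b)^{1/\beta}$. For $z\in[0,z_*]$, define $\lambda(z)\ge0$ by
\[
\kappa(\lambda(z))=\theta z^\beta.
\]
For $z<z_*$, let $\mu(z)=-\kappa'(\lambda(z))$. This function is finite and continuous, and $\mu(z)\ge\mu(0)>0$ because $\kappa$ is convex. Differentiating the defining equation gives $z^\beta/\mu(z)=-z\lambda'(z)/(\theta\beta)$ on $(0,z_*)$. By Fubini's theorem and integration by parts,
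\[
I_1:=\int_0^{z_*}\lambda(z)\,dz=J\theta^{-1/\beta},\qquad
I_2:=\int_0^{z_*}\frac{z^\beta}{\mu(z)}\,dz=\frac{I_1}{\theta\beta}=\Big(\frac{\theta_*}\theta\Big)^{1+1/\beta}<1.
\]
As $\theta\downarrow\theta_*$, the quantity $I_1+\theta I_2$ tends to $(1+\beta)\theta_*=\Gamma$. Fix $\theta$ so that it exceeds $\Gamma-\delta/2$, and fix $\eta>0$ with $I_2<1-2\eta$.

Let $\sigma=z_*/N$, and for $1\le j<N$ put $z_j=j\sigma$, $\lambda_j=\lambda(z_j)>0$ and $\mu_j=\mu(z_j)$. Both integrands are bounded and continuous on $[0,z_*)$. We may therefore fix $N$ so large that
\begin{equation}
\label{EqRiemann}
\sum_j\frac{\sigma z_j^\beta}{\mu_j}\le1-2\eta,\qquad
\sum_j\sigma\Big(\lambda_j+\frac{\theta z_j^\beta}{\mu_j}\Big)\ge\Gamma-\frac\delta2.
\end{equation}
Form a path from consecutive blocks of lengths $\ell_j=\lfloor\sigma r/\mu_j\rfloor$, so that $\ell=\sum_j\ell_j=O(r)$. Let $\Sigma_j$ be the sum of $\tau_{v_i}+a$ over block $j$, and let $\mathcal P$ be the set on which $\Sigma_j\le\mu_j\ell_j$ for all $j$. On $\mathcal P$, we have $y_i\le z_jr$ throughout block $j$. Hence $y_\ell\le z_*r$, and the first inequality in~\eqref{EqRiemann} gives $\sum_i(y_i/r)^\beta\le(1-2\eta)r$.

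Under the law tilted by $e^{-\lambda_j(\tau+a)}$, the variable $\tau+a$ has mean $\mu_j$ and finite positive variance. By the central limit theorem, the tilted probability that $\Sigma_j\in[\mu_j\ell_j-\sqrt{\ell_j},\mu_j\ell_j]$ stays bounded away from zero as $r\to\infty$. Undoing the tilt gives
\begin{align*}
b^{\ell_j}\prob\{\Sigma_j\le\mu_j\ell_j\}
&\ge\exp\big(\ell_j(\kappa(\lambda_j)+\lambda_j\mu_j)-O(\sqrt r)\big)\\
&=\exp\big(r\sigma(\theta z_j^\beta/\mu_j+\lambda_j)-O(\sqrt r)\big).
\end{align*}
Multiplying over the blocks and using the second inequality in~\eqref{EqRiemann} proves the probability bound. \qed

\section{Proof of Corollary~\ref{CorExamples}}
\label{AppCor}

Rescaling the delays does not change $(T_n)$. In (a) we may therefore take the rate to be one. Both conditions then hold with $h(t)=t_+$, so $r=\sqrt{L/(d-2)}$ and $\Gamma=2\sqrt J$, where
\[
J=\int_0^{b^{1/\nu}-1}\big(\log b-\nu\log(1+\lambda)\big)\,d\lambda=\nu(b^{1/\nu}-1)-\log b.
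\]
In (b), both conditions hold with $h(t)=t_+^\beta$. In (c), they hold with $h(t)=\log^2(1+t_+)/(2\sigma^2)$, which has index zero and gives $r\sim2\sigma^2L/((d-2)\log^2L)$. Corollary~\ref{CorSharp} applies in these three cases.

In (d), condition~\eqref{T} holds with $h(t)=p\log(1+t_+)$, and~\eqref{D} holds with $h(t)=(p+1)\log(1+t_+)$. Apply Theorems~\ref{Thm2} and~\ref{Thm3}(i) with these respective gauges. Part (e) follows from Theorems~\ref{Thm1}(iii) and~\ref{Thm3}(ii). \qed

\section{Proof of Proposition~\ref{PropBad}}
\label{AppProp}

Fix a neighbor $u$ of $o$, and let $\ell=O(\log K)$ be the least integer with $b^{\ell-1}\ge2K$. For each $v\succeq u$ of depth $\ell$, with path $o=v_0,\dots,v_\ell=v$, put
\[
X_v=\sum_{i=1}^\ell(S_{v_{i-1}}+D_{v_i}).
\]
The lags have finite mean by Lemma~\ref{LemD}, so $\E X_v\le C_0\ell^2$. With probability at least $3/4$, the average of the $X_v$ is at most $4C_0\ell^2$. In that case, at least $K$ of these vertices satisfy $X_v\le8C_0\ell^2$.

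Choose $M$ with $\prob\{U_u>M\}\le1/4$, and let $t=C_1\ell^2$ for a large constant $C_1$. Consider the event that there are $K$ vertices as above, that $U_w\le M$ for every neighbor $w$ of $o$, and that $\tau_w>t$ for every neighbor $w\ne u$. By independence, its probability is at least
\[
\tfrac12\big(\tfrac34e^{-t^\beta}\big)^b\ge c\exp\big(-C(\log K)^{2\beta}\big).
\]

On this event, take one of the $K$ vertices $v$ and write $n_i=Z_{v_i}(t_n)$. By~\eqref{EqGrowth}, for all large $n$,
\[
n\le2dMe^{\alpha t_n},\qquad n-n_1\le2dMe^{\alpha(t_n-t)},\qquad n_i\ge\tfrac12e^{\alpha(t_n-S_{v_{i-1}}-D_{v_i})}.
\]
Moving the root from $o$ to $v$ changes only the subtree sizes along the path. Hence, if $C_1$ is large enough,
\[
\frac{\varphi_{T_n}(v)}{\varphi_{T_n}(o)}=\prod_{i=1}^\ell\frac{n-n_i}{n_i}
\le\frac{n-n_1}{n}\prod_{i=1}^\ell\frac n{n_i}\le(4dM)^\ell e^{\alpha(X_v-t)}<1.
\]
The same bound gives $n-n_1<n_\ell$, so
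\[
\psi_{T_n}(v)\le\max(n-n_\ell,\,n_\ell-1)<n_1\le\psi_{T_n}(o).
\]
For all large $n$, at least $K$ vertices therefore precede the source strictly in both rankings. Fatou's lemma completes the proof. \qed

\end{appendices}
\end{document}
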